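# Smooth State-constrained Control Problems with No Fractional Regularity beyond Lipschitz Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hermant proved that solutions of control problems with a regular second-order state constraint are Lipschitz functions of a parameter, under a second-order sufficient condition and for any contact set. We show that smoother data need not give any further fractional regularity. We construct two strongly convex linear-quadratic problems with $C^\infty$ data, in which only the initial state is perturbed. One has two second-order constraints and the other has one third-order constraint. Their value functions are $C^{1,1}$, but at no point of the parameter interval do they have a polynomial expansion with a remainder of order greater than two. Approximating the initial control by $N$ polynomial pieces of any fixed degree leaves an error of at least $N^{-1-o(1)}$, while piecewise constants achieve $O(N^{-1})$. For a single second-order constraint we obtain the lower bound $cN^{-1-\alpha}$ near the reference parameter, for any prescribed $\alpha>0$ and any finite smoothness of the data. The state dimension then depends on both.

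**Key-words:** Optimal control, higher-order state constraint, sensitivity analysis, value function, touch points, lower bounds.

## 1 Introduction

We study how regularly the solution of a state-constrained control problem depends on a parameter. This regularity governs the accuracy of sensitivity expansions, the step length of predictors in continuation methods, and the cost of tabulating an optimal feedback.

Two kinds of positive results are known. If the contact set consists of finitely many nondegenerate arcs and touch points, shooting reduces the problem to finite dimension and gives differentiability results [9, 1]. Changes of such a finite structure can be followed by a homotopy method [6]. For arbitrary contact sets, Lipschitz stability in $L^2$ was proved by Malanowski [8] and Dontchev and Hager [3] for first-order constraints, and by Hermant [5, Th. 4.3] for a second-order constraint. Remarks 2.1 and 2.2 of [5] indicate the extension to several constraints and to higher orders.

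A new touch point can create a kink in the solution path, so a general $C^1$ result is out of reach. Kinks could nevertheless be exceptional. In a smooth, strongly regular program with finitely many constraints, the solution is a continuous selection of finitely many smooth maps, and is therefore smooth on a dense open set. (See [2] for expansions of the optimal value.) For a control problem with smooth data, one might expect at least a Hölder derivative on some interval, or a fractional derivative of order greater than one in $L^1$.

We show that this fails for a planar double integrator with two constraints, and for a triple integrator with one constraint. The bounds on the state are $C^\infty$ functions of time, and the failure occurs at *every* parameter of an interval. For one second-order constraint, under the exact hypotheses of [5, Th. 4.3], we rule out any prescribed fractional gain near the reference parameter, for data of any finite smoothness. We know of no earlier examples of this kind.

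Several known constructions are related. Robbins [10] found infinitely many touch points for a third-order constraint, which is an irregularity in time. Shapiro [11] constructed a projection onto a nonsmooth planar convex set that has no directional derivative at a point. Paths with exponentially many pieces, in growing dimension, go back to Klee and Minty [7]; see [4] for parametric quadratic programs. We borrow the idea of composing sawtooth maps, used for instance by Telgarsky [12]. The task here is to realize infinitely many such compositions in a fixed convex problem with smooth data, and to detect them in its value function. For the latter we use the classical Maxwell–Betti reciprocity argument.

Section 2 introduces the problems and section 3 states the results. The data are constructed in section 4, and the solutions are analyzed in section 5. Section 6 contains the proofs of the theorems, and section 7 some comments.

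## 2 Preliminaries

For $\mu\in\mathbb R$, consider the problem

$$(\mathcal P^\mu)\qquad \min\ \frac12\int_0^1|u(t)|^2\,dt+\frac12|w(1)|^2$$

subject to

$$y^{(q)}=u,\qquad \dot w=\phi(t)y_1,\qquad [y]_0=\mu\mathbf e,\qquad w(0)=0,$$

$$\mathbf n_i\cdot y(t)\le\psi_i(t)\qquad (t\in[0,1],\ i=1,\dots,m).$$

Here $y(t),u(t)\in\mathbb R^m$, the *jet* of $y$ at $t$ is $[y]_t:=(y,\dot y,\dots,y^{(q-1)})(t)$, and $\mathbf e:=(0,\dots,0,e)$. We treat three cases together.

- **(A)** $q=2$, $m=2$, $\mathbf n_1=(1,0)$, $\mathbf n_2=(-1,2)$, $e=(1,\frac12)$. There is no variable $w$.
- **(B)** $q=3$, $m=1$, $\mathbf n_1=e=1$. There is no variable $w$.
- **(C)** $q=2$, $m=1$, $\mathbf n_1=e=1$, $w(t)\in\mathbb R^n$, and $\phi$ is $C^\infty$.

The bounds will satisfy $\psi_i(0)>0$. The constraints have order $q$, and the gradients in $u$ of their $q$-th time derivatives are the independent vectors $\mathbf n_i$. The cost is strongly convex in $u$.

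**Notation.** For an interval $J$, let $E_d(F;J)$ be the distance in the supremum norm on $J$ from $F$ to the polynomials of degree at most $d$. For $0<\alpha<1$, the seminorm of $W^{\alpha,1}(J)$ is

$$|F|_{\alpha,J}:=\iint_{J^2}\frac{|F(s)-F(t)|}{|s-t|^{1+\alpha}}\,ds\,dt .$$

The optimal value of $(\mathcal P^\mu)$ is denoted by $V(\mu)$.

### 2.1 Optimality conditions

The cost equals $\frac12a(y,y)$, where

$$a(y,v):=\int_0^1y^{(q)}\cdot v^{(q)}+\Big(\int_0^1\phi\, y_1\Big)\cdot\Big(\int_0^1\phi\, v_1\Big),\qquad y,v\in H^q(0,1;\mathbb R^m).$$

A sufficiently large constant control with $\mathbf n_i\cdot u<0$ for all $i$ is strictly feasible. Hence there is a unique solution $y^\mu$. It is characterized by feasibility and by the existence of measures $\eta_i^\mu\ge0$, carried by the contact sets, such that

$$a(y^\mu,v)+\sum_i\int\mathbf n_i\cdot v\,d\eta_i^\mu=\pi(\mu)\,x\qquad\text{whenever }[v]_0=x\mathbf e,\ x\in\mathbb R. \tag{2.1}$$

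The multipliers vanish near $t=0$, and integration by parts there gives $\pi(\mu)=-e\cdot u^\mu(0)$. Taking $v=y^\nu-y^\mu$ shows that $\pi(\mu)$ is a subgradient of the convex function $V$. On an interval where $\pi$ is continuous, we therefore have

$$V'(\mu)=\pi(\mu)=-e\cdot u^\mu(0). \tag{2.2}$$

By (2.1), $y^{(2q)}$ is a bounded measure, so the optimal control is continuous.

## 3 Lower bounds for the regularity of solutions

The results of this section are proved in section 6.

**Theorem 3.1.** *In each of the cases* (A) *and* (B)*, there exist $\psi_i\in C^\infty[0,1]$ with $\psi_i(0)>0$, and $C>0$, with the following properties. The value function belongs to $C^{1,1}[-1,1]$. For every $d\ge0$ there is $\delta_d>0$ such that*

$$|J|\exp\big(-C\,|\log|J||^{2/3}\big)\ \le\ E_d(V';J)\ \le\ C|J| \tag{3.1}$$

*for every interval $J\subset[-1,1]$ with $0<|J|\le\delta_d$.*

**Corollary 3.2.** *For these two problems, and every $\alpha\in(0,1)$, the following hold.*

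(i) *There are no $\mu_0\in[-1,1]$ and polynomial $P$ with $V(\mu)=P(\mu)+O(|\mu-\mu_0|^{2+\alpha})$. There are no $\mu_0\in[-1,1]$ and $v\in L^1$ with*
$$\|u^\mu-u^{\mu_0}-(\mu-\mu_0)v\|_1=O(|\mu-\mu_0|^{1+\alpha}).$$
*One-sided expansions within $[-1,1]$ are also excluded.*

(ii) *On no interval $J\subset[-1,1]$ does $V''$ belong to $W^{\alpha,1}(J)$. In particular, it has unbounded variation on every such interval.*

(iii) *For each fixed $d$, the best uniform approximation of $\mu\mapsto e\cdot u^\mu(0)$ on $[-1,1]$ by $N$ polynomial pieces of degree at most $d$, with free breakpoints, has error $N^{-1+o(1)}$.*

Thus a polynomial predictor of fixed degree that must stay within $\tau$ of the initial control needs at least $\tau^{-1+o(1)}$ steps. The constant predictor, which uses only Lipschitz stability, needs $O(\tau^{-1})$.

**Theorem 3.3.** *Let $r\ge5$ be an integer and $\alpha\in(0,1)$. There exist $n$, $\phi\in C^\infty([0,1];\mathbb R^n)$, $\psi\in C^r([0,1]\times\mathbb R)$ and $v_0\in C^r(\mathbb R)$ with the following properties. Problem* (C)*, with $\dot y(0)=v_0(\mu)$ and the single constraint $y(t)\le\psi(t,\mu)$, is covered by* [5, Th. 4.3] *at $\bar\mu=0$. The function $F(\mu):=u^\mu(0)$ is Lipschitz near $0$, but for every open interval $J\ni0$:*

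(i) *$F'\notin W^{\alpha,1}(J)$;*

(ii) *for every $d$ there is $c>0$ such that any approximation of $F$ on $J$ by $N$ polynomial pieces of degree at most $d$ has uniform error at least $cN^{-1-\alpha}$.*

To picture the construction, regard $y$ as a beam pressed against small rounded pegs. In each of a sequence of time cells, the beam rolls over a row of pegs. It turns freely when it rests on one peg, and is almost clamped when it rests on two. We arrange that the cell transmits a perturbation with opposite signs in these two situations. Its output is then a sawtooth function of its input, with a tiny amplitude but a comparatively large slope. The small amplitudes make the data smooth, and the slopes make the value function rough.

## 4 Construction of the data

### 4.1 Cells

Let $t_k:=1-2^{-k}$, and let $c_k$ be the midpoint of the *cell* $I_k:=[t_k,t_{k+1}]$. We use the cells $0\le k<n$, where $n=\infty$ in cases (A) and (B), and $4\le n<\infty$ in case (C).

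Up to the end of subsection 6.1, $C$ denotes constants that depend only on the case, and on $n$ in case (C). In a statement about cell $k$, both $|X|\lesssim Y$ and $X=O(Y)$ mean $|X|\le C^{k+1}Y$. This convention absorbs the constants of Sobolev inequalities and cutoffs at the scale of the cell.

In case (C) we take

$$\phi_k(t):=\ell_k^{-5/2}\phi_*\big((t-c_k)/\ell_k\big),\qquad \ell_k:=|I_k|/2,\qquad 0\le k<n,$$

with $\phi_*\in C_c^\infty(-1,1)$ chosen below. In all cases $a=\sum_{k\ge0}a_k$, where $a_k$ is obtained by restricting the integrals to $I_k$. Set

$$X_k(v):=\big(v_1^{(q-1)}(t_k),\ \dot v_1(c_k),\ v_1^{(q-1)}(t_{k+1})\big),$$

$$R_k(v):=|v_1(c_k)|+\operatorname{dist}([v]_{t_{k+1}},\mathbb R\mathbf e).$$

Let $\mathcal V_k$ be the space of $v\in H^q(I_k;\mathbb R^m)$ with $v_1(c_k)=0$ and with both end jets in $\mathbb R\mathbf e$. For $l=1,2,3$, let $\varphi_k^l$ minimize $a_k(v,v)$ over the $v\in\mathcal V_k$ for which $X_k(v)$ is the $l$-th unit vector. Let $Q=Q^k$ be their Gram matrix for $a_k$. It is positive definite, since $\mathcal V_k$ contains no nonzero polynomial of degree less than $q$.

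If $[v]_0\in\mathbb R\mathbf e$, then

$$a_k(v,\varphi_k^l)=(QX_k(v))_l+O\big(R_{k-1}(v)+R_k(v)\big). \tag{4.1}$$

Indeed, there is no error when $v|_{I_k}\in\mathcal V_k$, and subtracting a polynomial of the indicated size reduces to that case. Here and below, terms with index $-1$ are omitted.

**Lemma 4.1.** *With a suitable $\phi_*$ in case* (C)*, there is $\kappa=\kappa_k>0$ such that $Q_{13}(Q_{22}+\kappa)=Q_{12}Q_{23}\ne0$.*

*Proof.* By scaling, it suffices to work on $[-1,1]$. Write $X=(x,\theta,x')$.

A cubic that vanishes at both ends of an interval of length $\ell$, with end slopes $s,s'$, has $\int\ddot v^2=4(s^2+ss'+s'^2)/\ell$. In case (A) this gives

$$X^\top QX=4(x^2+x\theta+\theta^2)+4(\theta^2+\theta x'+x'^2)+\tfrac12(x^2+xx'+x'^2).$$

Hence $Q_{12}=Q_{23}=2$, $Q_{22}=8$, $Q_{13}=\frac14$, and $\kappa=8$.

In case (B), put $\omega=\ddot v(0)$. The two quintic Hermite interpolants have total energy

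$$9x^2+9x'^2+48\theta(x-x')+384\theta^2+18\omega^2-6\omega(x+x').$$

Minimizing in $\omega$ gives $Q_{12}=-Q_{23}=24$, $Q_{22}=384$, $Q_{13}=-\frac12$, and $\kappa=768$.

In case (C), take $\phi_*=\epsilon\phi^0$, where $\phi^0\not\equiv0$ is odd and nonnegative on $(0,1)$. For $\epsilon=0$ we have $Q_{12}=Q_{23}=2$, $Q_{22}=8$, $Q_{13}=0$, and

$$\varphi^1=t^2(1+t)\mathbf 1_{[-1,0]},\qquad \varphi^3=t^2(t-1)\mathbf 1_{[0,1]}.$$

With these two functions, $Q_{13}=\epsilon^2(\int\phi^0\varphi^1)(\int\phi^0\varphi^3)+O(\epsilon^4)$. Both integrals are negative. Thus $\kappa=Q_{12}Q_{23}/Q_{13}-Q_{22}>0$ for a small $\epsilon>0$, which we fix. □

Define

$$b^-:=\frac{Q_{12}}{Q_{22}+\kappa},\quad b^+:=\frac{Q_{23}}{Q_{22}+\kappa},\quad S^-:=Q_{11}-b^-Q_{12},\quad S^+:=Q_{33}-b^+Q_{23}.$$

Positive definiteness gives $S^\pm>0$. By scaling, $\kappa$, $b^\pm$, $S^\pm$, the entries of $Q$, and the inverses of all these numbers are $O(1)$. For $X=(x,\theta,x')$, $p\in\mathbb R$ and $\sigma:=p-\kappa\theta$, Lemma 4.1 yields

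$$\begin{aligned}(QX)_1&=S^-x-b^-\sigma+b^-\big((QX)_2+p\big),\\ (QX)_3&=S^+x'-b^+\sigma+b^+\big((QX)_2+p\big).\end{aligned} \tag{4.2}$$

### 4.2 Scales and pegs

Let $\Gamma$ be a large integer. In cases (A) and (B), set $L_k:=\Gamma^{(k+20)^2}$. In case (C), let all $L_k$ equal one integer $L\ge\Gamma^{n^2}$. Put

$$A_0:=1,\qquad A_{k+1}:=A_k/L_k,\qquad\varepsilon_k:=L_k^{-30}.$$

The constants $C$ do not depend on $\Gamma$ or $L$, and only finitely many of them occur. We can therefore fix $\Gamma$ so that, for all of them and all $k<n$,

$$C^{(k+1)^2}\le L_k^{1/100},\qquad L_k\le L_{k+1}\le L_k^{9/8}. \tag{4.3}$$

In cell $k$ we often drop the index, and write

$$h:=L^{-100},\qquad K:=Ah^{-7},\qquad\beta:=A/L=A_{k+1}.$$

A *peg* is a time $s$, together with a constraint index $i(s)$, a height $\gamma_s$ and a load $f_s$. Cell $k$ has two kinds of pegs.

- The *central pegs* are $s=c_k+jh$, for integers $|j|\le L^5$. They have $i(s)=1$ and $\gamma_s=\beta hj^2/2$. The load is $\kappa\beta/h$ for $j=0$, and zero otherwise.
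- The *end pegs* are $s=t_{k+1}-jh$, for $1\le j\le qm-1$. They have $\gamma_s=0$ and $f_s=Ah^{-3}$. In case (A), $i(s)=2$ for $j=1,2$. All other end pegs have $i(s)=1$.

The intervals $U_s:=[s-h/3,s+h/3]$ are disjoint.

### 4.3 The bounds on the state

Choose smooth functions $\hat\psi_i$ such that, on each cell $I_k$ with $k<n$:

- $\hat\psi_i(t)=\gamma_s+K(t-s)^2$ on $U_s$, for every peg with $i(s)=i$;
- $\hat\psi_i\ge Kh^2/9$ on the rest of the cell;
- $\|\hat\psi_i\|_{C^r(I_k)}\le C_rAL^{100r+700}$ for every $r$.

To obtain them, start from $\sum_kK_kh_k^2\chi_k$, where $\chi_k$ is a cutoff equal to one on $I_k$ and supported in $I_k$ and its neighbors. Then pass to the parabolas by convex combinations on $h/3\le|t-s|\le h/2$. In case (C), take $\chi_{n-1}=1$ on all of $[t_{n-1},1]$. In cases (A) and (B), $A_kL_k^M\to0$ for every $M$. Hence $\hat\psi_i$ extends smoothly to $t=1$, and the loads are summable.

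Define $\bar y$ by $[\bar y]_0=0$ and

$$a(\bar y,v)+\sum_sf_s\,\mathbf n_{i(s)}\cdot v(s)=0\qquad\text{whenever }[v]_0=0. \tag{4.4}$$

Take $\chi\in C_c^\infty(-\frac13,\frac13)$ equal to one near $0$, and set

$$\Theta(t):=\frac{(-1)^q}{(2q-1)!}\sum_sf_s\,\chi\Big(\frac{t-s}h\Big)(t-s)_+^{2q-1}\,\mathbf n_{i(s)},\qquad \psi_i:=\hat\psi_i+\mathbf n_i\cdot(\bar y+\Theta),$$

where $h$ refers to the cell containing $s$.

The Dirac masses in $(\bar y+\Theta)^{(2q)}$ cancel. The remaining part of $\Theta^{(2q)}$ has $C^r(I_k)$ norm at most $C_rAL^{100r+400}$. It follows that $\psi_i\in C^\infty[0,1]$ and $\psi_i(0)>0$. In case (C) we also get

$$\|\psi_1\|_{C^r[0,1]}\le C_{n,r}L^{100r+700}. \tag{4.5}$$

Let $\bar g_i:=\psi_i-\mathbf n_i\cdot\bar y$. Since $\|\Theta\|_{W^{3,\infty}(I_k)}\le CAh^{-3}$, we have for $i=i(s)$

$$\bar g_i(s)=\gamma_s,\qquad\dot{\bar g}_i(s)=0,\qquad|\ddot{\bar g}_i-2K|+|\bar g_i^{(3)}|\le CAh^{-3}\ \text{ on }U_s. \tag{4.6}$$

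On the rest of the cell, $\bar g_i\ge Ah^{-5}/10$. Thus $\bar y$ is feasible and touches every peg with $f_s>0$. By (4.4), $\bar y=y^0$, and its multipliers have the masses $f_s$.

## 5 Stability analysis along the cells

All parameters now lie in $[-1,1]$. For a solution $y$, put $z:=y-\bar y$ and $g_i:=\psi_i-\mathbf n_i\cdot y$. Given two parameters $\mu,\nu$, the symbol $\Delta$ denotes the value of a quantity at $\mu$ minus its value at $\nu$. In particular, $\Delta y=z$ when $\nu=0$. Set

$$D_k:=\|\Delta y\|_{H^q(t_k,1)},\qquad Z_k:=\sup_{|\mu|\le1}\|z^\mu\|_{H^q(t_k,1)},\qquad G_{\mu\nu}(B):=\sum_i\int_Bg_i^\nu\,d\eta_i^\mu\ge0.$$

We say that cell $k\le n-2$ is *controlled* if $Z_k\le A_kL_k^2$. In that case $|\mathbf n_i\cdot z|$ and $|\mathbf n_i\cdot\dot z|$ are at most $AL^3$ on $[t_k,1]$. Constraint $i$ can then be active in $I_k$ only on the sets $U_s$ with $i(s)=i$. No constraint is active on the first quarter of $I_k$ or of $I_{k+1}$.

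For a jet $\xi$, let $\rho_k\xi$ be its Taylor polynomial at $t_k$, multiplied by a cutoff that equals one near $t_k$ and vanishes beyond the first quarter of $I_k$. Then $\|\rho_k\xi\|_{H^q(I_k)}\lesssim|\xi|$.

**Lemma 5.1.** *We have $Z_0\le C$. If cell $k$ is controlled, then*

$$D_k^2+(G_{\mu\nu}+G_{\nu\mu})([t_k,1])\lesssim\big|[\Delta y]_{t_k}\big|^2.$$

*In particular, $D_0\le C|\Delta\mu|$, and $V'=\pi$ has Lipschitz constant at most $C$ on $[-1,1]$.*

*Proof.* Let $\rho:=\rho_0\mathbf e$. The trajectory $\bar y+\mu\rho$ is feasible, and (4.4) gives $a(\bar y,z-\mu\rho)\ge0$. Comparing costs yields $a(z,z)\le\mu^2a(\rho,\rho)$, so $Z_0\le C$.

Next, test the difference of the equations (2.1) with $\Delta y-\rho_k[\Delta y]_{t_k}$, extended by zero to the left of $t_k$. By complementarity,

$$\sum_{j\ge k}a_j(\Delta y,\Delta y)+(G_{\mu\nu}+G_{\nu\mu})([t_k,1])=a_k(\Delta y,\rho_k[\Delta y]_{t_k}).$$

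The Cauchy–Schwarz and Poincaré inequalities give the estimate. The last assertion follows from $\pi(\mu)=a(y^\mu,\rho)$. □

### 5.1 Contacts in one cell

**Lemma 5.2.** *Let cell $k$ be controlled, and let $s$ be one of its pegs. The function $g:=g_{i(s)}$ has a unique minimizer $\tau_s$ in $U_s$, and $|\tau_s-s|\le h^6$. On $U_s$ the multiplier is a mass $m_s\ge0$ at $\tau_s$. Call the peg loaded if $m_s>0$. Then all end pegs are loaded, and:*

(i) *$|\Delta(m_sv(\tau_s))-v(s)\Delta m_s|\le h^3D_k\|\dot v\|_\infty$ for all $v\in C^1(I_k)$;*

(ii) *if $s$ is loaded at both $\mu$ and $\nu$, then $|G_{\mu\nu}(U_s)-G_{\nu\mu}(U_s)|\le D_k^3/A$.*

*Proof.* At a contact point, $\dot{\bar g}_{i(s)}=\mathbf n_{i(s)}\cdot\dot z$. By (4.6), this point lies within $AL^3/K\le h^6$ of $s$. Put $m_s:=\eta_{i(s)}(U_s)$. Testing (2.1) with a bump supported in $U_s$ and constant on its middle half gives

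$$|\Delta m_s|\lesssim h^{-5/2}D_k. \tag{5.1}$$

With $\nu=0$, this gives $|m_s-f_s|\lesssim AL^2h^{-5/2}$. Hence the end pegs are loaded, and $m_s\le2Ah^{-3}$ for every peg.

In the interior of $I_k$, $z^{(2q)}$ is therefore a measure of mass $O(Ah^{-3})$. So $\|z\|_{W^{3,\infty}(I_k)}\lesssim Ah^{-3}$, and (4.6) implies

$$K\le\ddot g\le3K,\qquad|g^{(3)}|\le K\qquad\text{on }U_s. \tag{5.2}$$

As $|\dot g(s)|\le AL^3$, the assertions on $\tau_s$ follow. So does the bound $|\Delta\tau_s|\lesssim D_k/K$. The expression in (i) equals

$$\Delta m_s\,\big(v(\tau_s^\mu)-v(s)\big)+m_s^\nu\big(v(\tau_s^\mu)-v(\tau_s^\nu)\big),$$

which is $O(h^{7/2}D_k\|\dot v\|_\infty)$. This proves (i).

For (ii), we first check that $\|\Delta\ddot y\|_{L^\infty(I_k)}\le h^{-3}D_k$. For $q=3$ this follows from Sobolev's inequality. For $q=2$, (2.1), (5.1) and (i) give

$$\Big|\int\Delta\ddot y\cdot\ddot v\Big|\lesssim L^5h^{-5/2}D_k\|\ddot v\|_1$$

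for smooth $v$ supported inside $I_k$. By duality, $\Delta\ddot y$ is uniformly within $O(L^5h^{-5/2}D_k)$ of an affine function. The $L^2$ bound on $\Delta\ddot y$ controls that affine function, and the claim follows.

If $s$ is loaded at both parameters, Taylor's formula gives

$$G_{\mu\nu}(U_s)-G_{\nu\mu}(U_s)=\tfrac12(\Delta\tau_s)^2\big(m_s^\mu\ddot g^\nu(\xi)-m_s^\nu\ddot g^\mu(\xi')\big),$$

with $\xi,\xi'$ between the two contact points. The last factor is bounded by

$$3K|\Delta m_s|+m_s^\nu\big(C\|\Delta\ddot y\|_{L^\infty(I_k)}+K|\Delta\tau_s|\big)\lesssim Kh^{-5/2}D_k.$$

The product is $O(h^{9/2}D_k^3/A)$, which proves (ii). □

The *pattern* of a solution in cell $k$ is its set of loaded central pegs. We write

$$X_k:=X_k(z)=(x_k,\theta_k,x_{k+1}),\qquad p_k:=\sum_{s\text{ central}}(s-c_k)m_s,\qquad\sigma_k:=p_k-\kappa_k\theta_k.$$

Thus $\theta_k$ is the slope at the center and $p_k$ is the torque of the central pegs. All these quantities vanish at $\mu=0$.

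**Lemma 5.3.** *Let cell $k$ be controlled.*

(i) *The pattern consists of one peg or of two adjacent pegs. Each loaded peg $c_k+jh$ satisfies $|\theta_k-j\beta|<\beta$. Moreover, $|\sigma_k|\lesssim A_{k+1}$.*

(ii) *For any two solutions, $R_k(\Delta y)\le\varepsilon_kD_k$.*

(iii) *If their patterns agree, then $\min(|\Delta\theta_k|,|\Delta p_k|)\le\varepsilon_kD_k$.*

(iv) *Put $\hat D_k:=D_k$ if the patterns agree, and $\hat D_k:=2AL^2$ otherwise. For all $v\in H^q(I_k;\mathbb R^m)$,*

$$\Big|\sum_i\int_{I_k}\mathbf n_i\cdot v\,d\Delta\eta_i-\dot v_1(c_k)\Delta p_k\Big|\lesssim\hat D_k\big(\varepsilon_k\|v\|_{H^q(I_k)}+R_k(v)\big).$$

*Proof.* Group the pegs into clusters. The central pegs form one cluster, with base point $o=c_k$. The end pegs of each constraint form another, with base point $o=t_{k+1}$. For a cluster of constraint $i$, put

$$M_0:=\sum_s\Delta m_s,\qquad M_1:=\sum_s(s-o)\Delta m_s.$$

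Let $(\mathbf n_i^*)$ be the basis dual to $(\mathbf n_i)$. Test (2.1) with $\chi\mathbf n_i^*$ and $(t-o)\chi\mathbf n_i^*$, where $\chi=1$ for $|t-o|\le|I_k|/16$ and $\chi=0$ for $|t-o|\ge|I_k|/8$. By Lemma 5.2(i),

$$|M_0|+|M_1|\lesssim D_k. \tag{5.3}$$

(i) By (5.3) with $\nu=0$, the total central mass is $\kappa\beta/h+O(AL^2)$, which is positive. Let $s=c_k+jh$ be loaded. By (5.2), $g_1(s)\le2Ah^5$. On the central cluster, $\dot z_1$ differs from $\theta_k$ by at most $(L^5h)^{1/2}AL^2$. If $s\pm h$ is a central peg, the inequality $g_1(s\pm h)\ge0$ and the choice of heights therefore give

$$\pm(\theta_k-j\beta)\le\beta/2+AL^{-45}<\beta.$$

If $|j|=L^5$, the one available inequality contradicts $|\theta_k|\le AL^3$. So both inequalities hold, and at most two consecutive indices can be loaded.

Let $\bar\jmath$ be the mean of the loaded indices, weighted by their masses. Then $p_k=\kappa\beta\bar\jmath+O(AL^7h)$ and $|\beta\bar\jmath-\theta_k|<\beta$. Hence $|\sigma_k|\lesssim\beta$.

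(ii) The function $\mathbf n_i\cdot\Delta y$ is nonnegative where constraint $i$ is active at $\mu$, and nonpositive where it is active at $\nu$. Hence $\Delta y_1$ vanishes within $2L^5h$ of $c_k$. Likewise, $\mathbf n_{i(s)}\cdot\Delta y$ vanishes in $U_s$ for each peg loaded at both parameters. Two such pegs of the same constraint give a zero of the derivative, by Rolle's theorem.

At $t_{k+1}$, it follows that $\mathbf n_i\cdot\Delta y=O(hD_k)$ for each $i$, and $\mathbf n_i\cdot\Delta\dot y=O(h^{1/2}D_k)$ if constraint $i$ has two end pegs. These $qm-1$ linear forms of the jet have common kernel $\mathbb R\mathbf e$. This proves (ii).

(iii) If the common pattern has two pegs, the same use of Rolle's theorem gives $|\Delta\theta_k|\lesssim(L^5h)^{1/2}D_k$. If it has one peg $s$, then $|\Delta p_k|=|s-c_k|\,|M_0|\lesssim L^5hD_k$.

(iv) In every cluster, $\sum_s|\Delta m_s|\lesssim\hat D_k/h$. This follows from (5.3) when both solutions load the same one or two pegs. Otherwise it follows from the bound on the total central mass. Lemma 5.2(i) and Taylor's formula now show that the contribution of the cluster is

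$$M_0\,\mathbf n_i\cdot v(o)+M_1\,\mathbf n_i\cdot\dot v(o)+O\big(\hat D_kh^{-1}(L^5h)^{3/2}\|v\|_{H^q(I_k)}\big).$$

Here $h^{-1}(L^5h)^{3/2}\le\varepsilon_k$ and $|\mathbf n_i\cdot v(o)|\le CR_k(v)$. For the central cluster, $M_1=\Delta p_k$. For an end cluster with one peg, $M_1=O(hD_k)$. For an end cluster with two pegs, $|\mathbf n_i\cdot\dot v(o)|\le CR_k(v)$. Since $D_k\le\hat D_k$, summing gives (iv). □

Suppose that cells $0,\dots,k$ are controlled. Combining (4.1) with Lemma 5.3(ii) and (iv), we obtain for $l=1,2,3$

$$a_k(\Delta y,\varphi_k^l)+\sum_i\int_{I_k}\mathbf n_i\cdot\varphi_k^l\,d\Delta\eta_i=(Q\Delta X_k)_l+\delta_{l2}\Delta p_k+O(\varepsilon_{k-1}D_{k-1}+\varepsilon_k\hat D_k). \tag{5.4}$$

Lemmas 5.1 and 5.3(ii) also give

$$D_k\lesssim|\Delta x_k|+\varepsilon_{k-1}D_{k-1}. \tag{5.5}$$

### 5.2 Propagation of a perturbation

The next two lemmas show that amplitudes decay very fast along the cells, while differences between solutions with the same patterns decay much more slowly.

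**Lemma 5.4.** *Every cell $k\le n-2$ is controlled, and $Z_k\lesssim A_k$. For $k\le n-3$ and any two solutions,*

$$|\Delta x_k|\lesssim|\Delta\theta_k|+|\Delta p_k|+A_{k+2}. \tag{5.6}$$

*Proof.* We prove $Z_k\le A_kL_k$ by induction, starting from Lemma 5.1. Assume it up to an index $k\le n-3$. Since $Z_{k+1}\le Z_k\le A_{k+1}L_{k+1}^2$, cells $0,\dots,k+1$ are controlled.

Use (5.4) with $\nu=0$ in cells $k$ and $k+1$. Its errors are $O(A_{k+2})$, because (4.3) gives $\varepsilon_jA_jL_j^2\le A_{k+2}$ for $|j-k|\le1$. Test (2.1) with $\varphi_k^2$, with $\varphi_{k+1}^2$, and with the function equal to $\varphi_k^3$ on $I_k$ and to $\varphi_{k+1}^1$ on $I_{k+1}$, each extended by zero. We obtain

$$(Q^jX_j)_2+p_j=O(A_{k+2}),\qquad j=k,k+1, \tag{5.7}$$

$$(Q^kX_k)_3+(Q^{k+1}X_{k+1})_1=O(A_{k+2}).$$

Insert (4.2), and use $|\sigma_{k+1}|\lesssim A_{k+2}$. This gives

$$(S_k^++S_{k+1}^-)\,x_{k+1}=b_k^+\sigma_k+O(A_{k+2}). \tag{5.8}$$

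Hence $|x_{k+1}|\lesssim A_{k+1}$, and (5.5) yields $Z_{k+1}\lesssim A_{k+1}$. The constant $C$ in this bound is the same at every step, so (4.3) closes the induction.

Finally, subtract (5.7) and (5.8) at two parameters. Since $Q_{12}\ne0$, we obtain (5.6). □

**Lemma 5.5.** *Let $1\le k\le n-3$. If two solutions have the same patterns in cells $0,\dots,k-1$, then $|\Delta\mu|\le L_k^{1/100}|\Delta x_k|$.*

*Proof.* We show by induction that $D_j\le C^{j+1}D_{j+1}$ for $j<k$. From the preceding step we use only its consequence $D_{j-1}\le L_{j-1}D_j$. The errors in (5.4) and (5.5) for cell $j$ are then $O(\mathcal E)$, where $\mathcal E:=L_j^{-20}D_j$.

Test (2.1) with $\varphi_j^2$, and with $\varphi_j^3$ continued by $\rho_{j+1}\mathbf e$. This gives

$$|(Q\Delta X_j)_2+\Delta p_j|\lesssim\mathcal E,\qquad|(Q\Delta X_j)_3|\lesssim\mathcal E+D_{j+1}.$$

Since $|\Delta x_{j+1}|\lesssim D_{j+1}$, (4.2) implies $|\Delta\sigma_j|\lesssim\mathcal E+D_{j+1}$. By Lemma 5.3(iii), both $\Delta\theta_j$ and $\Delta p_j$ satisfy this bound. The first inequality above then gives it for $\Delta x_j$. By (5.5),

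$$D_j\lesssim D_{j+1}+L_j^{-20}D_j.$$

Absorbing the last term completes the induction.

The same absorption in (5.5) for cell $k$ gives $D_k\lesssim|\Delta x_k|$. Multiplying these estimates, we get $|\Delta\mu|\le CD_0\le C^{(k+1)^2}|\Delta x_k|$. We conclude by (4.3). □

## 6 Proof of the main results

### 6.1 A lower bound at each scale

**Proposition 6.1.** *Let $1\le k\le n-3$, and let $J\subset[-1,1]$ be an interval.*

(i) *If $|J|\ge A_kL_k^{-1/4}$, then $E_1(V';J)\ge A_kL_k^{-2}$.*

(ii) *For each $d$ there is $C_d$, independent of $k$ and $L_k$, such that $E_d(V';J)\ge\frac12A_kL_k^{-2}$ whenever $|J|\ge A_kL_k^3$ and $L_k\ge C_d$.*

*Proof.* Write $A=A_k$ and $L=L_k$. For (i), we may assume $|J|=AL^{-1/4}$.

*Step 1: Choice of three parameters.* By Lemma 5.1, each $\theta_j$ varies on $J$ by at most $C|J|\le A$. By Lemma 5.3(i), at most five patterns occur in each cell $j<k$, and at most $3L$ occur in cell $k$.

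Hence the patterns in the cells $j<k$ are constant on a set $\Sigma\subset J$ of outer measure at least $5^{-k}|J|$. The pattern in cell $k$ is also constant on a subset of $\Sigma$ of outer measure at least $5^{-k}|J|/(3L)$. Choose $\mu,\nu$ in this subset and $\lambda\in\Sigma$ with

$$|\mu-\nu|\gtrsim|J|/L,\qquad|\lambda-\nu|\gtrsim|J|.$$

Let $\Delta$ refer to the pair $(\mu,\nu)$, and $\Delta'$ to the pair $(\lambda,\nu)$.

*Step 2: A nondegenerate triangle in cell $k$.* Put $\zeta:=(\kappa_k\theta_k,p_k)\in\mathbb R^2$. Lemma 5.5, (5.6) and (4.3) give

$$|\Delta\zeta|\ge AL^{-1.27},\qquad|\Delta'\zeta|\ge AL^{-0.27}.$$

By Lemma 5.3(iii), one coordinate of $\Delta\zeta$ is $O(\varepsilon_kA)$. By Lemma 5.3(i), the two coordinates of $\Delta'\zeta$ differ by $O(A/L)$. So $\Delta\zeta$ is almost parallel to an axis, and $\Delta'\zeta$ is almost parallel to the diagonal. Their determinant has modulus at least $\frac12|\Delta\zeta||\Delta'\zeta|$. Therefore

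$$|\Delta p_k\,\Delta'\theta_k-\Delta'p_k\,\Delta\theta_k|\ge A^2L^{-1.55}. \tag{6.1}$$

*Step 3: Reciprocity.* Test the equation for $\Delta y$ with $\Delta'y$, test the equation for $\Delta'y$ with $\Delta y$, and subtract. Since $a$ is symmetric,

$$(\lambda-\nu)\Delta\pi-(\mu-\nu)\Delta'\pi=\Omega([0,1]), \tag{6.2}$$

where

$$\Omega(B):=\sum_i\int_B\big(\mathbf n_i\cdot\Delta'y\,d\Delta\eta_i-\mathbf n_i\cdot\Delta y\,d\Delta'\eta_i\big).$$

By complementarity,

$$\Omega=(G_{\mu\nu}-G_{\nu\mu})+(G_{\nu\lambda}-G_{\lambda\nu})+(G_{\lambda\mu}-G_{\mu\lambda}).$$

In each cell $j<k$, the three solutions load the same pegs, at most five in number. Lemma 5.2(ii), the bound $D_0\le C|J|$ and (4.3) give

$$|\Omega([0,t_k])|\le C|J|^3\sum_{j<k}A_j^{-1}\le CA^2L^{-3/4}L_{k-1}^{-1}\le CA^2L^{-1.63}.$$

After cell $k$, Lemmas 5.1 and 5.4 give

$$|\Omega([t_{k+1},1])|\lesssim Z_{k+1}^2\lesssim A^2L^{-2}.$$

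In cell $k$, apply Lemma 5.3(iv) with $v=\Delta'y$ and with $v=\Delta y$. Using Lemma 5.3(ii), we get

$$\Omega(I_k)=\Delta p_k\,\Delta'\theta_k-\Delta'p_k\,\Delta\theta_k+O(A^2L^{-28}).$$

Together with (6.1), these estimates show that $|\Omega([0,1])|\ge A^2L^{-1.6}$.

The left-hand side of (6.2) is unchanged when an affine function is subtracted from $\pi=V'$. Its modulus is thus at most $4|J|E_1(V';J)$. This proves (i).

*Step 4: Higher degrees.* For (ii), we may assume $|J|=AL^3$. Let $P$ be a best approximation of $V'$ of degree at most $d$. Since $V'$ is Lipschitz, $P$ stays within $C|J|$ of a constant on $J$. Markov's inequality gives $|P''|\le C_d'/|J|$. Applying (i) on a subinterval of length $A$, we find

$$AL^{-2}\le E_d(V';J)+C_d'A^2/|J|=E_d(V';J)+C_d'AL^{-3}.$$

This proves (ii). □

### 6.2 Infinitely many cells

From here on, constants may depend on $\Gamma$, and $O(\cdot)$ has its usual meaning.

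*Proof of Theorem 3.1.* Take the bounds constructed in section 4. Lemma 5.1 gives $V\in C^{1,1}[-1,1]$ and the upper bound in (3.1).

Given $J$, let $k$ be the first index with $A_kL_k^3\le|J|$. This index tends to infinity as $|J|\to0$, so Proposition 6.1(ii) applies for $|J|\le\delta_d$. By minimality, $|J|<A_{k-1}L_{k-1}^3\le A_kL_k^4$. Hence

$$E_d(V';J)\ge\tfrac12|J|L_k^{-6}.$$

For large $k$ we have $\log L_k\le Ck^2$ and $|\log|J||\ge k^3/C$. The lower bound in (3.1) follows. □

We shall use the following elementary inequality. If $F$ is Lipschitz and $J_l\subset J$ are nonoverlapping intervals of length $\ell$, then

$$\sum_lE_1(F;J_l)\le\sum_l\frac1\ell\iint_{J_l^2}|F'(s)-F'(t)|\,ds\,dt\le\ell^\alpha|F'|_{\alpha,J}. \tag{6.3}$$

The first inequality comes from comparing $F$ with its secant on $J_l$.

*Proof of Corollary 3.2.* (i) Suppose that $V-P=O(\ell^{2+\alpha})$ on intervals of length $\ell\to0$ with endpoint $\mu_0$. Since $V'-P'$ is Lipschitz, difference quotients with step $\ell^{1+\alpha/2}$ give $V'-P'=O(\ell^{1+\alpha/2})$ on these intervals. This contradicts (3.1). An expansion of $u^\mu$ would also contradict (3.1), because $V'(\mu)=\int u^\mu\cdot(\rho_0\mathbf e)^{(q)}$.

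(ii) Apply (6.3) to $V'$ and to uniform partitions of $J$. By (3.1),

$$|V''|_{\alpha,J}\ge|J|\,\ell^{-\alpha}\exp(-C|\log\ell|^{2/3}),$$

which tends to infinity as $\ell\to0$.

(iii) One of the $N$ pieces contains an interval of length $1/N$, to which (3.1) applies for large $N$. Conversely, constants on a uniform partition give an error $O(1/N)$. □

### 6.3 A single second-order constraint

*Proof of Theorem 3.3.* Put $\vartheta:=101r+701$. Choose $k$ with $\alpha(k-3)>\vartheta+5$, and let $n:=k+3$. Let $L$ run over the sufficiently large powers of two. Denote by $\psi_L$ and $V_L$ the bound and the value function constructed in case (C). The function $\phi$ does not depend on $L$.

Take $\chi\in C_c^\infty(-2,2)$ with $\chi\ge0$ and $\chi=1$ on $[-1,1]$. Take a smooth $\psi_*\ge0$ with $\psi_*(0)=1$ that vanishes beyond the first quarter of $I_0$. Define

$$\psi(t,\mu):=\psi_*(t)+\sum_LL^{-\vartheta}\chi(L\mu-6)\,\psi_L(t),$$

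$$v_0(\mu):=\sum_LL^{-\vartheta}\chi(L\mu-6)\,(L\mu-6).$$

The terms have disjoint supports in $\mu$. By (4.5) their $C^r$ norms are $O(1/L)$, so both series converge in $C^r$.

We check the hypotheses of [5, Th. 4.3]. Add time as a state variable, and extend the data beyond $[0,1]$. Truncate $\phi(t)y$ for large $|y|$, which makes the dynamics globally Lipschitz and changes nothing near the solutions. Since $r\ge5$, the smoothness requirements of (A0) and of Definition 2.7 in [5] hold. The constraint is inactive at $t=0$. For every $\mu$ it has order two, with control coefficient one. The Hessian of the Hamiltonian in $u$ is one. The second variation in a control direction $v$ is at least $\|v\|_2^2$, and the reference control is $u^0=0$.

That theorem therefore gives $\|u^\mu-u^\nu\|_2\le C|\mu-\nu|$ near $0$. By (2.1) with a fixed test function supported near $t=0$, $F$ is Lipschitz near $0$.

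Let $\mu\in J_L:=[5/L,7/L]$. Take the solution and multiplier for the bound $\psi_L$ and the parameter $L\mu-6$, and multiply both by $L^{-\vartheta}$. The result satisfies the optimality conditions of the present problem, because $\psi_*$ is nonnegative and vanishes on the support of the multiplier. Hence

$$F(\mu)=-L^{-\vartheta}V_L'(L\mu-6)\qquad\text{on }J_L.$$

Here $A_k=L^{-k}$, and $J_L\subset J$ for all large $L$.

(i) Divide $J_L$ into $2L^k$ intervals of length $L^{-k-1}$. By Proposition 6.1(i), $E_1(F;\cdot)\ge L^{-\vartheta-k-2}$ on each of them. Then (6.3) gives

$$|F'|_{\alpha,J}\ge L^{\alpha(k+1)-\vartheta-2},$$

which is unbounded as $L\to\infty$.

(ii) Let $L$ be the smallest admissible power of two with $J_L\subset J$, $L\ge C_d$ and $L^{k-3}\ge N$. In the variable $L\mu-6\in[-1,1]$, one piece contains an interval of length $1/N\ge A_kL^3$. By Proposition 6.1(ii), the error is at least

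$$\tfrac12L^{-\vartheta-k-2}\ge cN^{-(k+\vartheta+2)/(k-3)}\ge cN^{-1-\alpha}.\qquad\square$$

## 7 Conclusion and Remarks

When no structure is imposed on the contact set, Lipschitz stability cannot in general be raised to any fractional order above one, even for strongly convex linear-quadratic problems.

In Theorem 3.1 the loss does not come from flat contacts at interior times. By (5.2), every contact before $t=1$ is an isolated touch point at which the constraint has nonzero second derivative. What fails is the persistence of the contact structure. By Lemmas 5.4 and 5.5, two parameters with the same patterns in all cells satisfy $|\mu-\nu|\le A_kL_k\to0$. Distinct parameters of $[-1,1]$ thus have distinct sets of loaded pegs.

The scalar single integrator behaves differently. For $q=m=1$, with no variable $w$ and $y(0)=\mu<\psi(0)$, the solution is the largest convex nonincreasing function below $\psi$ that starts at $\mu$. Hence

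$$V'(\mu)=\max\Big\{0,\ \sup_{0<t\le1}\frac{\mu-\psi(t)}t\Big\}.$$

This function is convex, so $V''$ is monotone for every continuous $\psi$.

Two questions are left open. For a single second-order constraint, Theorem 3.3 concerns neighborhoods of one parameter and uses a state dimension that grows with $r$ and $1/\alpha$. We do not know whether a fractional gain holds in that case for $C^\infty$ data. Our constructions also use cutoff functions, and say nothing about analytic data.
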